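# Standstill Distances in Adaptive Platoons Behind a Calibrated Leader: Exponential Decay and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work studies the smallest standstill distance $r_j^*$ that protects vehicle $j$ from collisions under the adaptive platoon controller of Pandey, Basu Roy and Baldi, whose sufficient condition grows with the platoon length. We assume an equilibrium start with zero adaptive gains, a compact set of engines for which cruising is linearly stable, and a non-negative speed command of bounded amplitude and total variation. If the leader is calibrated, i.e., follows the command exactly, then $r_j^*$ decays exponentially in $j$, so the standstill distances of an arbitrarily long platoon can have a bounded sum. We give explicit upper and lower bounds on the decay rate, which coincide under a sign condition on a family of cubics. Neither bound depends on the adaptive tuning. Two constructions mark the limits of the result: one engine that is unstable under the baseline controller prevents any decay, and an adaptive leader can reduce the decay to a polynomial one.

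**Index Terms**—collision avoidance, cooperative adaptive cruise control, external positivity, heterogeneous platoon, lower bounds, virtual platoon.

## I. Introduction

Cooperative Adaptive Cruise Control (CACC) uses wireless communication to let vehicles travel closely without amplifying disturbances [2]. This property, string stability, says little about collisions. For that purpose the literature has turned to external positivity, under which a non-negative predecessor velocity produces a non-negative distance [3], [4].

When the engines are heterogeneous and unknown, model reference adaptive control (MRAC) makes the actual platoon (AP) converge to a homogeneous reference platoon (RP) [4], [5], leaving the transient unprotected. Pandey, Basu Roy and Baldi [1] addressed the transient by combining set-theoretic MRAC [6] with a virtual platoon (VP). Their Theorem 6 asks each of the $N$ followers for a standstill distance of order at least $\sqrt N$.

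Other recent designs secure safety through different feedback laws, such as funnel control [7], [8] and nonlinear headway control [9]. Composite adaptation has been used to identify engine time constants [10]. In [11], safety propagates along a CACC string whose spacing errors are autonomous, and the non-autonomous case is left open. To our knowledge, the way the necessary margin varies along an MRAC platoon has not been determined.

A first contribution of this work concerns the unmodified follower controller of [1] behind a calibrated leader. For an equilibrium start, linearly stable cruising and forward commands of bounded variation (Assumptions 1 and 2), the necessary margin decays exponentially along the platoon. A bound on the size of the tracking error cannot reveal this, since it does not say *when* the error is large. We show that the headway term of the distance dominates the error, except when both are exponentially small.

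A second contribution is a lower bound, which gives the exact decay rate under an explicit sign condition (Theorem 2). It holds for a broad class of update laws (Corollary 1), so within that class a better rate requires a different baseline design. Finally, Theorems 3 and 4 show that an unstable engine removes the decay, and that the adaptive leader of [1] can make it polynomial.

The mechanism is related to Pólya's theorem that a high power of a positive factor can remove negative coefficients [12], and to its saddle-point relatives [13], [14]. The exponential tilting we use is classical [15]. These results concern fixed polynomials, series or distributions, whereas the AP is a nonlinear cascade, so we work with a time-varying kernel.

Section II collects kernel estimates and Section III states the model. Section IV relates the AP to the VP, and Section V analyzes the tail of the platoon. Section VI contains the main result, and Section VII its limits.

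**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|x\|_P=\sqrt{x^TPx}$, $\|\cdot\|_p$ for the $\mathcal L_p$ norm, $*$ for convolution and $\mathbf e_i$ for the unit vectors. A transfer function placed before a signal acts as a filter. The positive constants $C$, and those in $O(\cdot)$, may change from line to line. They may depend on the design parameters, on the data $\Pi,V,M$ below, and on a chosen interval $J$ or rate $\gamma$. They do not depend on $j$, $N$, $t$, the assignment of engines or, in upper bounds, the command.

## II. Preliminaries

Let $h>0$. The impulse response of $(1+hs)^{-j}$ is the Erlang density $g_j$, which vanishes for $t<0$. For real $s>-1/h$ we compare it with an exponential:

$$g_j(t)=\frac{t^{j-1}e^{-t/h}}{h^j(j-1)!},\qquad E_j^s(t)=(1+hs)^{-j}e^{st}. \tag{1}$$

**Definition 1.** (Lag and rate function) For $s>-1/h$, let

$$\ell_j(s)=\frac{jh}{1+hs},\qquad \mathcal I(s)=\ln(1+hs)-\frac{hs}{1+hs}, \tag{2}$$

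and let $\mathcal I(-1/h)=\infty$.

The function $\mathcal I$ vanishes at $0$ and increases to infinity on either side of $0$.

**Lemma 1.** *Let $J\subset(-1/h,\infty)$ be compact, $s\in J$ and $j\ge4$. Then:*

1. *$g_j\le Cj^{-1/2}E_j^s$, and $|g_j^{(n)}-s^ng_j|\le Cj^{-1}E_j^s$ for $n=1,2$.*
2. *At $t=\ell_j(s)$, $E_j^s=e^{-j\mathcal I(s)}$ and $g_j\ge C^{-1}j^{-1/2}E_j^s$.*
3. *For $n=0,1,2$, $\|g_j^{(n)}\|_2\le Cj^{-(2n+1)/4}$ and $\|g_j^{(n)}*f\|_2\le Cj^{-n/2}\|f\|_2$.*

*Proof.* The quotient $\tilde g=g_j/E_j^s$ is the Erlang density with rate $k=s+1/h$. By Bernoulli's inequality, the modulus of its Fourier transform satisfies

$$(1+\omega^2/k^2)^{-j/2}\le\big(1+j\omega^2/(4k^2)\big)^{-2}.$$

Fourier inversion gives $\|\tilde g^{(n)}\|_\infty\le Cj^{-(n+1)/2}$ for $n\le2$, and item 1 follows from the product rule. Item 2 follows from $\tilde g(j/k)=kj^je^{-j}/j!$ and Stirling's formula. Item 3 follows from Plancherel's theorem with $s=0$. ∎

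## III. Platoon Model

### A. Vehicles and Controller

We use the model of [1]. Follower $j$ has distance $d_j$ to its predecessor, standstill distance $r_j$ and spacing error $e_j=d_j-r_j-hv_j$. Its state is $x_j=(e_j,v_j,a_j,u_j)^T$, where $u_j$ is the baseline input, and

$$\begin{aligned}
\dot e_j&=v_{j-1}-v_j-ha_j,\qquad \dot v_j=a_j,\\
\tau_j\dot a_j&=-a_j+\Lambda_j(u_j+\hat k_j^Tx_j),\\
h\dot u_j&=-u_j+k_pe_j+k_d\dot e_j+u_{j-1}.
\end{aligned}\tag{3}$$

The *engine* $\pi_j=(\tau_j,\Lambda_j)$ is unknown. The nominal engine is $\bar\pi=(\bar\tau,1)$, and $k_p>0$, $k_d>\bar\tau k_p$. The RP is

$$\dot x_{r,j}=A_mx_{r,j}+B_ww_{j-1},\qquad w_{j-1}=(v_{j-1},u_{j-1})^T, \tag{4}$$

where $A_m,B_w$ are the matrices of (3) for $\pi_j=\bar\pi$ and $\hat k_j=0$. With $\tilde x_j=x_j-x_{r,j}$, the update law is

$$\dot{\hat k}_j=-\Gamma\,\psi'(\|\tilde x_j\|_P)\,x_j\,\tilde x_j^TP\mathbf e_3. \tag{5}$$

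Here $\Gamma,Q$ are symmetric positive definite and $A_m^TP+PA_m=-Q$. The barrier is $\psi(y)=y^2/(c-y)$, and $\psi'=d\psi/d(y^2)=(2c-y)/(2(c-y)^2)\ge1/c$.

### B. Leader and Safety Margin

The *command* $\bar v$ is the velocity of the leader of the VP, and the leader transmits $u_0=\dot{\bar v}+\bar\tau\ddot{\bar v}$. Put $\tilde v_0=v_0-\bar v$. We consider the *calibrated* leader, for which $\tilde v_0=0$, and the *adaptive* leader of [1], recalled in Section VII-B.

**Assumption 1.** The engines lie in a compact set $\Pi\subset(0,\infty)^2$ containing $\bar\pi$. The command is of class $C^2$, with $0\le\bar v\le V$ and $\|\dot{\bar v}\|_1\le M$ for given $V,M>0$. For $t\le0$, the command is constant, the AP and RP cruise at that speed with zero errors, and all adaptive gains are zero.

For the adaptive leader, the Lyapunov function in the proof of [1, Theorem 3] is bounded at $t=0$ uniformly over $\Pi$. It dominates a multiple of $\tilde v_0^2$ and decreases at a rate at least proportional to $\tilde v_0^2$. Hence both leaders satisfy

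$$\|\tilde v_0\|_2+\|\tilde v_0\|_\infty\le C. \tag{6}$$

**Definition 2.** (Critical standstill distance) Let $\bar d_j=d_j-r_j=e_j+hv_j$. Then $r_j^*$ is the supremum of $-\bar d_j(t)$ over all times, engines and commands allowed by Assumption 1.

The signal $\bar d_j$ depends neither on $N$ nor on the standstill distances. Thus $r_j>r_j^*$ excludes a collision with the predecessor, while $r_j<r_j^*$ admits one.

**Remark 1.** A leader with the nominal engine is calibrated. So is any leader whose actual speed is an allowed command, provided the first follower uses $a_0+\bar\tau\dot a_0$ in place of $u_0$. No differentiation is needed, since this signal enters through the filter $1/(hs+1)$.

## IV. Virtual Platoon and Exact Decomposition

For $\pi=(\tau,\Lambda)$, let $\theta=\Lambda/\tau$ and

$$D_\pi(s)=\frac{s^2(\tau s+1)}{\Lambda}+k_ds+k_p,\qquad D=D_{\bar\pi},\qquad \rho_\pi(s)=\frac{D(s)-D_\pi(s)}{sD_\pi(s)}. \tag{7}$$

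Let $b=(0,0,1)^T$, and let $A_\pi$ be the companion matrix for which $(sI-A_\pi)^{-1}b=(1,s,s^2)^T/(\theta D_\pi)$. Define

$$T=\begin{bmatrix}-1&-h&0\\0&1&0\\0&0&1\\-k_p&-k_d&0\end{bmatrix},\qquad
\phi_\pi=\begin{bmatrix}0\\0\\1/\bar\tau-1/\tau\\ \theta-1/\bar\tau\end{bmatrix},\qquad
\mathcal X\nu=\begin{bmatrix}0\\ \nu\\ \dot\nu\\ \dot\nu+\bar\tau\ddot\nu\end{bmatrix}.$$

Direct multiplication gives

$$A_mT=TA_{\bar\pi},\quad Tb=\mathbf e_3,\quad A_\pi=A_{\bar\pi}+b\phi_\pi^TT,\quad \phi_\pi^T\mathcal Xe^{st}=\theta D_\pi(s)\rho_\pi(s)e^{st}.$$

Set $\delta_j=\theta_j\hat k_j$ and

$$p_0=\frac{s(\bar\tau s+1)}{D}\tilde v_0,\qquad \nu_0=v_0-\dot p_0=\bar v+\frac{k_ds+k_p}{D}\tilde v_0,\qquad \nu_j=g_j*\nu_0. \tag{8}$$

For a calibrated leader, $p_0=0$ and $\nu_j$ is the velocity of vehicle $j$ in the VP.

**Lemma 2.** *Under Assumption 1, $\tilde x_j=T\xi_j$ for a signal $\xi_j=(p_j,\dot p_j,\ddot p_j)^T$, and*

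$$x_j=\mathcal X\nu_j+p_{j-1}\mathbf e_1+T\xi_j, \tag{9}$$

$$\bar d_j=h\nu_j+p_{j-1}-p_j, \tag{10}$$

$$\dot\xi_j=(A_{\pi_j}+b\delta_j^TT)\xi_j+b\big[(\phi_{\pi_j}+\delta_j)^T\mathcal X\nu_j+\delta_{j,1}p_{j-1}\big]. \tag{11}$$

*These identities hold for any update law. For the law (5), the solution is global and, with $c'<c$ independent of $j$,*

$$\|\xi_j\|_2+\|\xi_j\|_\infty\le C,\qquad \|\tilde x_j\|_P\le c',\qquad |\delta_j|\le C|\phi_{\pi_j}|. \tag{12}$$

*The constants in (12) do not depend on $V$ or $M$.*

*Proof.* Let $\phi_j=\phi_{\pi_j}+\delta_j$. Subtracting (4) from (3) gives $\dot{\tilde x}_j=A_m\tilde x_j+\mathbf e_3\phi_j^Tx_j$. Since $\tilde x_j(0)=0$, it follows that $\tilde x_j=T\xi_j$ with $\dot\xi_j=A_{\bar\pi}\xi_j+b\phi_j^Tx_j$.

We claim that

$$w_j=\big(\nu_j+\dot p_j,\ \ \dot\nu_j+\bar\tau\ddot\nu_j-k_pp_j-k_d\dot p_j\big)^T.$$

For $j=0$ this follows from (8). If it holds for $j-1$, substitution and $h\dot\nu_j+\nu_j=\nu_{j-1}$ show that $\mathcal X\nu_j+p_{j-1}\mathbf e_1$ solves (4) with the correct initial value. This proves (9), and with it the claim for $j$. Equations (10) and (11) follow from (9).

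As in [1], the function $\psi(\|\tilde x_j\|_P)+\theta_j^{-1}\phi_j^T\Gamma^{-1}\phi_j$ has derivative $-\psi'\tilde x_j^TQ\tilde x_j$. Its initial value $\theta_j^{-1}\phi_{\pi_j}^T\Gamma^{-1}\phi_{\pi_j}$ is bounded on $\Pi$. This gives (12) and, as (4) is linear, global existence. ∎

Let $m=T^TP\mathbf e_3$, so that $\dot\delta_j=-\theta_j\psi'\,\Gamma x_j\,m^T\xi_j$. The matrix $T^TPT$ is a strict Lyapunov matrix for $A_{\bar\pi}$, and $A_\pi\mathbf e_1=-\theta k_pb$. The $(1,1)$ entry of the Lyapunov inequality therefore gives $m_1>0$.

At cruising speed $v$, the linearized dynamics of $(\xi_j,\delta_{j,2})$ have the matrix

$$\mathcal A_\pi(v)=\begin{bmatrix}A_\pi&vb\\-\kappa v\,m^T&0\end{bmatrix},\qquad \kappa=\theta\Gamma_{22}/c. \tag{13}$$

**Assumption 2.** For every $\pi\in\Pi$:

(a) $A_\pi$ is Hurwitz, i.e., $\tau<k_d/k_p$;

(b) $\mathcal A_\pi(v)$ is Hurwitz for $0<v\le V$.

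**Remark 2.** Up to the factor $\theta$, the characteristic polynomial of (13) is $sD_\pi(s)+(\Gamma_{22}v^2/c)(m_1+m_2s+m_3s^2)$. Since $m_1>0$, part (a) implies part (b) when $\Gamma_{22}V^2/c$ is small enough. The engines need not be close to the nominal one.

## V. MRAC Dynamics in the Tail of the Platoon

### A. Drift of the Adaptive Gains

The matrix (13) is singular at standstill, so we need a Lyapunov function that remains regular there.

**Lemma 3.** *Under Assumption 2, there are symmetric matrices $Y_\pi(v)$, $0\le v\le V$, with $C^{-1}I\le Y_\pi\le CI$ and $\|\partial_vY_\pi\|\le C$, such that for $z=(\xi,y)\in\mathbb R^3\times\mathbb R$*

$$2z^TY_\pi(v)\mathcal A_\pi(v)z\le-|\xi|^2-v^2y^2. \tag{14}$$

*The block of $Y_\pi(v)$ that couples $\xi$ and $y$ is $O(v)$.*

*Proof.* Let $A_\pi^TX+XA_\pi=-3I$ and $\hat y=y+\kappa v\,m^TA_\pi^{-1}\xi$. Along $\dot z=\mathcal A_\pi(v)z$ we have $\dot{\hat y}=-\kappa'v^2y$, where $\kappa'=\kappa m_1/(\theta k_p)>0$. Take $U=\xi^TX\xi+L\hat y^2$ with $2L\kappa'=|Xb|^2+2$. Then

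$$\dot U\le-2|\xi|^2-2v^2y^2+Cv^3|y||\xi|.$$

Hence $U$ has all the stated properties on some interval $[0,v_1]$, uniformly over $\Pi$. On $[v_1/2,V]$, use the solution of $\mathcal A_\pi^TY+Y\mathcal A_\pi=-(1+V^2)I$. Inequality (14) is preserved by convex combinations, so a smooth partition of unity joins the two choices. ∎

**Theorem 1.** *Under Assumptions 1 and 2, and for either leader, $\|\delta_j\|_\infty\le Cj^{-1/4}$.*

*Proof.* By (12) we may take $j\ge4$. We drop the index from $\xi_j,\delta_j,\pi_j$. Let $v=g_j*\bar v$, so that $0\le v\le V$ and $\|\dot v\|_1\le M$. Lemma 1, (6) and (8) give $\|\dot\nu_j\|_2+\|\ddot\nu_j\|_2\le Cj^{-1/4}$ and $\|\nu_j-v\|_2\le C$.

Put $f=\phi_\pi^T\mathcal X\nu_j$ and $n=x_j-v\mathbf e_2$. Since $f$ involves only derivatives of $\nu_j$, we have $\|f\|_2\le Cj^{-1/4}$. By (9) and (12), $\|n\|_2\le C$. Moreover $|\psi'-1/c|\le C|\xi|$ by (12). Therefore

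$$\begin{aligned}
\dot\xi&=A_\pi\xi+bv\delta_2+b(f+\delta^Tn),\\
\dot\delta&=-(\theta/c)\,\Gamma\mathbf e_2\,v\,m^T\xi+O\big((|n|+|\xi|)|\xi|\big).
\end{aligned}$$

The leading term of $\dot\delta$ cancels in the derivative of $\zeta=\delta-\Gamma\mathbf e_2\delta_2/\Gamma_{22}$. With $z=(\xi,\delta_2)$, consider

$$W=z^TY_\pi(v)z+|\zeta|^2,$$

which is comparable to $|\xi|^2+|\delta|^2$. Lemma 3 and Young's inequality yield

$$\begin{aligned}
\dot W\le{}&-|\xi|^2-v^2\delta_2^2+C|\dot v|W+C(|\xi|+v|\delta_2|)\big(|f|+|n|\sqrt W\big)\\
&+C\sqrt W(|n|+|\xi|)|\xi|\\
\le{}&C\big(|\dot v|+|n|^2+|\xi|^2\big)W+Cf^2.
\end{aligned}$$

The coefficient of $W$ has integral at most $C$, and $W(0)=0$. Gronwall's inequality gives $W\le C\|f\|_2^2\le Cj^{-1/2}$. ∎

### B. Kernel of the Inter-Vehicle Distance

Under Assumption 2(a), let $\lambda\in(0,1/h]$ be the largest number such that all roots of all $D_\pi$, $\pi\in\Pi$, have real part at most $-\lambda$. For a predecessor $\pi$ and a follower $\pi'$, define the cubic

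$$q_{\pi,\pi'}(s)=h(k_ds+k_p)+s\left[\frac{(1+hs)(1+\tau's)}{\Lambda'}-\frac{1+\tau s}{\Lambda}\right]. \tag{15}$$

Since $sq_{\pi,\pi'}=(1+hs)D_{\pi'}-D_\pi$, we have

$$F_j(s):=h+(1+hs)\rho_{\pi_{j-1}}(s)-\rho_{\pi_j}(s)=\frac{D(s)\,q_{\pi_{j-1},\pi_j}(s)}{D_{\pi_{j-1}}(s)D_{\pi_j}(s)}. \tag{16}$$

For real $s>-\lambda$, $F_j$ has the sign of $q_{\pi_{j-1},\pi_j}$.

Along any closed-loop trajectory, we may regard the gains $\delta_i(t)$ as given signals. Equation (11) is then linear, and superposition applies.

**Lemma 4.** *Let Assumptions 1 and 2(a) hold, and let $J\subset(-\lambda,\infty)$ be a compact interval with $0$ in its interior. There are $\eta_0,C>0$ with the following property. If $j_0\ge4$, $j\ge j_0+2$ and $\|\delta_i\|_\infty\le\eta\le\eta_0$ for $j_0<i\le j$, then*

$$\left|\bar d_j(t)-\int_{-\infty}^t\mathcal K_j(t,\sigma)\nu_0(\sigma)\,d\sigma\right|\le C(C\eta)^{j-1-j_0}. \tag{17}$$

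*The kernel $\mathcal K_j$ depends on the trajectory and satisfies, for every $s\in J$,*

$$\big|\mathcal K_j(t,\sigma)-F_j(s)g_j(t-\sigma)\big|\le C(\eta+j^{-1/2})\,j^{-1/2}E_j^s(t-\sigma). \tag{18}$$

*Proof.* Choose $\lambda'$ with $-\lambda<-\lambda'<\min J$. By compactness of $\Pi$ and Gronwall's inequality, if $\eta_0$ is small, the transition matrices of $A_{\pi_i}$ and $A_{\pi_i}+b\delta_i^TT$ are bounded by $Ce^{-\lambda'(t-t')}$. For either system and any $s\in J$, a forcing bounded by $e^{st}$ thus produces a response bounded by $Ce^{st}$.

Fix $\sigma$, and evaluate $g_i$ and $E_i^s$ at $t-\sigma$. Set $\Xi_{j_0}=0$. For $i>j_0$, let $\Xi_i(t,\sigma)$ vanish for $t\le\sigma$ and solve (11) with $g_i$ in place of $\nu_i$ and $\Xi_{i-1,1}$ in place of $p_{i-1}$. By Lemma 1, the numbers $B_i=\sup_t i^{1/2}|\Xi_i|/E_i^s$ satisfy $B_i\le C+C\eta B_{i-1}$. Taking $C\eta_0\le1/2$ gives

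$$|\Xi_i|\le Ci^{-1/2}E_i^s.$$

Write $\pi=\pi_i$, $R=\rho_\pi(s)(1,s,s^2)^T$ and $\Delta=\Xi_i-Rg_i$. Then

$$\begin{aligned}
\dot\Delta={}&A_\pi\Delta+b\big[\phi_\pi^T\mathcal Xg_i-\theta D_\pi(s)\rho_\pi(s)g_i\big]-R(\dot g_i-sg_i)\\
&+b\big[\delta_i^T(T\Xi_i+\mathcal Xg_i)+\delta_{i,1}\Xi_{i-1,1}\big].
\end{aligned}$$

By Lemma 1, the forcing on the first line is $O(i^{-1}E_i^s)$. The forcing on the second line is $O(\eta i^{-1/2}E_i^s)$. Hence

$$|\Xi_{i,1}-\rho_{\pi_i}(s)g_i|\le C(\eta+i^{-1/2})\,i^{-1/2}E_i^s.$$

Define $\mathcal K_j=hg_j+\Xi_{j-1,1}-\Xi_{j,1}$, which does not depend on $s$. Since $g_{j-1}=g_j+h\dot g_j=(1+hs)g_j+O(j^{-1}E_j^s)$, we obtain (18).

Finally, let $\xi_i^\circ=\xi_i-\int\Xi_i(\cdot,\sigma)\nu_0(\sigma)\,d\sigma$. The integral converges and is bounded, by the estimate on $\Xi_i$ with $s=\min J<0$. For $i>j_0$, $\xi_i^\circ$ is a bounded solution on $\mathbb R$ of

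$$\dot\xi_i^\circ=(A_{\pi_i}+b\delta_i^TT)\xi_i^\circ+b\,\delta_{i,1}\,\xi^\circ_{i-1,1}.$$

Thus $\|\xi_i^\circ\|_\infty\le C\eta\|\xi_{i-1}^\circ\|_\infty$. Since $\|\xi_{j_0}^\circ\|_\infty=\|\xi_{j_0}\|_\infty\le C$, (17) follows from (10). ∎

## VI. Collision Avoidance with Decaying Standstill Distances

Let $q(s)=\min_{\pi,\pi'\in\Pi}q_{\pi,\pi'}(s)$. With $\inf\emptyset=\infty$, define

$$\begin{aligned}
\alpha&=\min\Big\{\mathcal I(-\lambda),\ \inf\{\mathcal I(s):s>-\lambda,\ q(s)\le0\}\Big\},\\
\beta&=\inf\{\mathcal I(s):s>-\lambda,\ q(s)<0\}.
\end{aligned}\tag{19}$$

Since $q$ is continuous and $q(0)=hk_p>0$, we have $0<\alpha\le\beta$. Neither rate depends on $\Gamma$, $Q$, $c$, $V$ or $M$.

**Theorem 2.** *Let the leader be calibrated and let Assumptions 1 and 2 hold.*

1. *For every $0<\gamma<\alpha$, $r_j^*\le Ce^{-\gamma j}$ for all $j$. In particular, $\sum_jr_j^*<\infty$.*
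2. *For every finite $\gamma>\beta$, $r_j^*\ge e^{-\gamma j}$ for all large $j$.*
3. *If $\alpha=\mathcal I(s^*)$ at a point $s^*>-\lambda$ where $q$ changes sign, then*

$$\lim_{j\to\infty}-\frac1j\ln r_j^*=\ln(1+hs^*)-\frac{hs^*}{1+hs^*}.$$

*Proof.* In items 1 and 2 we first choose $J$, then a small $\eta$, and then $j_0$ from Theorem 1 so that Lemma 4 applies. We always require $C\eta\le e^{-\gamma}$, so the right side of (17) is $O(e^{-\gamma j})$. By (18) and Lemma 1, every $s\in J$ satisfies $|\mathcal K_j(t,\sigma)|\le CE_j^s(t-\sigma)$ and

$$\mathcal K_j\big(t,t-\ell_j(s)\big)=g_j(\ell_j(s))\big[F_j(s)+O(\eta+j^{-1/2})\big]. \tag{20}$$

1) Take $J=\{s:\mathcal I(s)\le\gamma\}=[s_-,s_+]$. Since $\gamma<\alpha$, we have $s_->-\lambda$ and $q>0$ on $J$. By compactness, $F_j$ has a positive lower bound on $J$ that is uniform over the engines. For small $\eta$ and large $j$, (20) shows that $\mathcal K_j\ge0$ at all lags $t-\sigma\in[\ell_j(s_+),\ell_j(s_-)]$.

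At shorter lags we use the bound with $s_+$, and at longer lags the bound with $s_-$:

$$\int_{-\infty}^t\max\{-\mathcal K_j,0\}\,d\sigma\le C\int_0^{\ell_j(s_+)}E_j^{s_+}+C\int_{\ell_j(s_-)}^\infty E_j^{s_-}\le Ce^{-\gamma j}. \tag{21}$$

As $0\le\nu_0=\bar v\le V$, (17) gives $\bar d_j\ge-Ce^{-\gamma j}$. The finitely many remaining indices are covered by (10) and (12).

2) Choose $s>-\lambda$ and $\pi,\pi'\in\Pi$ with $q_{\pi,\pi'}(s)<0$ and $\mathcal I(s)<\gamma$. Let $J$ contain $0$ and $s$ in its interior. Put $\pi_{j-1}=\pi$ and $\pi_j=\pi'$, with the other engines arbitrary. Fix any nonzero command supported in a bounded interval $[0,t_0]$, i.e., one trip from rest to rest.

At time $t=\ell_j(s)$, each lag $t-\sigma$ with $0\le\sigma\le t_0$ equals $\ell_j(s')$ for some $s'=s+O(1/j)$. For small $\eta$ and large $j$, (20) and Lemma 1 give $\mathcal K_j(t,\sigma)\le-C^{-1}j^{-1/2}e^{-j\mathcal I(s)}$ at these lags. Consequently

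$$\bar d_j(t)\le-C^{-1}\|\bar v\|_1\,j^{-1/2}e^{-j\mathcal I(s)}+Ce^{-\gamma j}, \tag{22}$$

which is below $-e^{-\gamma j}$ for large $j$.

3) The function $q$ takes negative values arbitrarily near $s^*$, so $\beta=\alpha$. ∎

**Remark 3.** Estimate (21) says that the AP is externally positive up to an exponentially small negative mass. This holds at all times, including the adaptation transient.

**Example.** Let $h=1$, $\bar\tau=0.1$ and $\Pi=[0.1,0.2]\times[0.5,1]$. Then

$$q(s)=\begin{cases}k_p+(k_d+1)s+2s^2+0.2s^3,&-1<s\le0,\\ k_p+(k_d-1)s+0.7s^2+0.1s^3,&s\ge0.\end{cases}$$

For both designs below, $q>0$ on $[0,\infty)$. The bounds on $\lambda$ follow from the Routh–Hurwitz test applied to the shifted polynomials $D_\pi$.

| $(k_p,k_d)$ | $\lambda$ | $s^*$ | $\alpha=\beta$ |
|---|---|---|---|
| $(0.2,\ 0.7)$ | $>0.15$ | $\approx-0.1406$ | $\approx0.012$ |
| $(2,\ 3)$ | $>0.79$ | $\approx-0.7815$ | $\approx2.06$ |

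These are the exact rates for every adaptive tuning that satisfies Assumption 2(b). The baseline gains thus have a large effect on the rate. The next result shows that changing the update law within a broad class cannot raise it above $\beta$.

**Corollary 1.** *Let the leader be calibrated and let Assumptions 1 and 2(a) hold. Put $S_j(t)=\sup_{\sigma\le t}(|x_j(\sigma)|+|x_{r,j}(\sigma)|)$. Replace (5) by any well-posed update law for which, with fixed $L,\epsilon_0>0$ and $n\ge0$,*

$$|\dot{\hat k}_j(t)|\le L(1+t)^nS_j(t)$$

*as long as $S_j$ and $|\hat k_j|$ have stayed below $\epsilon_0$. Then item 2 of Theorem 2 still holds.*

*Proof.* Multiply the command in the proof of item 2 by $\epsilon=j^{-n-2}$, so that $|\mathcal X\nu_i|\le C\epsilon$ for all $i$. Take $\eta$ small. On any initial interval where $|\delta_i|\le\eta$ for all $i\le j$, (11) gives $\sup|\xi_i|\le C\epsilon+\frac12\sup|p_{i-1}|$. Hence $S_i\le C\epsilon$.

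Up to time $\ell_j(s)=O(j)$, this implies $|\delta_i|\le C\epsilon j^{n+1}<\eta$ for large $j$. By continuity, the bound $|\delta_i|\le\eta$ persists until that time. The proof of Lemma 4 is causal and uses only (10), (11) and a bound on $\xi_{j_0}$, so it applies with $j_0=4$. The polynomial factor $\epsilon$ does not affect the conclusion drawn from (22). ∎

This class contains (5), the standard gradient law and its normalized versions. For engines near the nominal one, the upper bound also extends to commands that never settle.

**Corollary 2.** *Let $\bar\lambda$ be the value of $\lambda$ for $\Pi=\{\bar\pi\}$, and let $0<\gamma<\mathcal I(-\bar\lambda)$. Let the leader be calibrated and let Assumption 1 hold with $M=\infty$. If $\Pi$ lies in a sufficiently small neighborhood of $\bar\pi$, then $r_j^*\le Ce^{-\gamma j}$.*

*Proof.* For nominal engines, $F_j\equiv h$. Fix a compact neighborhood of $\bar\pi$ for which $J=\{\mathcal I\le\gamma\}$ lies in $(-\lambda,\infty)$ and $F_j\ge h/2$ on $J$. Choose $\eta$ for this neighborhood as in the proof of item 1. On a smaller neighborhood, (12) gives $|\delta_i|\le\eta$ for all $i$, which replaces Theorem 1 in that proof. ∎

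## VII. Limits of the Exponential Decay

### A. Oscillatory and Unstable Engines

Theorem 2 gives no lower bound when $\beta=\infty$. The first item below supplies one for underdamped engines. The second shows that the threshold in Assumption 2(a) is sharp, through a form of adaptive bursting [16].

**Theorem 3.** *Let the leader be calibrated and let Assumption 1 hold.*

1. *Suppose that for some $\pi\in\Pi\setminus\{\bar\pi\}$, $D_\pi$ has a non-real root $\mu$ whose real part exceeds both $-1/h$ and the real root of $D_\pi$. Then $r_j^*\ge e^{-Cj}$ for all $j$.*
2. *If some $\pi\in\Pi$ has $\tau>k_d/k_p$, then $\inf_jr_j^*>0$.*

*Proof.* In item 2, the Routh–Hurwitz test gives two roots in the open right half-plane. They are non-real because $D_\pi$ has positive coefficients. Thus the hypothesis of item 1 holds in both cases. Write $\omega=\operatorname{Re}\mu$.

Give vehicle $j$ the engine $\pi$ and its predecessors the nominal engine. Then $p_{j-1}=0$ by Lemma 2, and $\bar d_j=h\nu_j-p_j$. Let $\bar v=\epsilon\varphi$, where $\varphi\ge0$ is a fixed smooth bump, short enough that its Laplace transform does not vanish at $\mu$.

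Let $\xi^L$ solve (11) with $\delta_j=0$, so that $\xi_1^L=\rho_\pi(s)(1+hs)^{-j}\bar v$. Choose $\omega'<\min\{\omega,0\}$ larger than $-1/h$ and the real root of $D_\pi$. Moving the Laplace inversion contour to $\operatorname{Re}s=\omega'$ gives, for $t\ge0$,

$$\xi^L=\epsilon\operatorname{Re}\big[Z_je^{\mu t}(1,\mu,\mu^2)^T\big]+O(\epsilon C^je^{\omega't}),\qquad \nu_j=O(\epsilon C^je^{\omega't}), \tag{23}$$

with $Z_j=Z_0(1+h\mu)^{-j}$. Here $Z_0\ne0$, since $D-D_\pi$ is a nonzero polynomial with only real roots. The difference $\Delta=\xi_j-\xi^L$ starts at zero, and

$$\dot\Delta=A_\pi\Delta+b\delta_j^Tx_j,\qquad |\dot\delta_j|\le C|x_j||\xi_j|,\qquad |x_j|\le C(|\xi_j|+\epsilon). \tag{24}$$

1) By (23), there is $t_1\le Cj$ at which $Z_je^{\mu t_1}$ is positive and $h\nu_j-\xi_1^L\le-\epsilon e^{-Cj}$. Since $\delta_j$ is bounded, (11) gives $|\xi_j|+|x_j|\le\epsilon e^{Cj}$ on $[0,t_1]$. Then (24) gives $|\delta_j|\le\epsilon^2e^{Cj}$ and $|\Delta|\le\epsilon^3e^{Cj}$. Taking $\epsilon=e^{-C'j}$ with $C'$ large proves the claim.

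2) Fix $j$, and let $C_j$ denote constants that may depend on $j$. Put $\chi(t)=\epsilon|Z_j|e^{\omega t}$. Choose a large $t_1$ with $Z_je^{\mu t_1}>0$. Choose $\epsilon$ so that $\chi(t_1)=\chi_0$, where $\chi_0\le1$ is fixed below. Then $\epsilon\le C_je^{-\omega t_1}$ and $\epsilon\le C_j\chi(t)$.

As long as $|\Delta|\le\chi/2$ and $t\le t_1$, (23) and (24) give

$$|\xi_j|+|x_j|\le C\chi+C_j\epsilon,\qquad |\delta_j|\le C\chi^2+C_j\epsilon^2t_1.$$

Hence $|\delta_j||x_j|\le\chi\,(C\chi^2+C_j\epsilon t_1)$. Since $\|e^{A_\pi t}\|\le Ce^{\omega t}$,

$$|\Delta(t)|\le\chi(t)\big(C\chi_0^2+C_j\epsilon t_1^2\big).$$

Fix $\chi_0$, independently of $j$, with $C\chi_0^2\le1/8$. For large $t_1$ the bracket is at most $1/4$, so $|\Delta|\le\chi/2$ persists on $[0,t_1]$. Thus $\bar d_j(t_1)\le-\chi_0/2+C_j\epsilon$. Letting $t_1\to\infty$ gives $r_j^*\ge\chi_0/2$. ∎

### B. Adaptive Leader

Let $\underline x=(v_0,a_0,u_0)^T$ and $\tilde{\underline x}=(\tilde v_0,\dot{\tilde v}_0,0)^T$. The leader of [1] obeys $\dot v_0=a_0$ and

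$$\begin{aligned}
\tau_0\dot a_0&=-a_0+\Lambda_0\big(u_0+\hat k_0^T\underline x+\hat l_0^T\tilde{\underline x}\big),\\
\dot{\hat k}_0&=-\Gamma_0\psi'\,\underline x\,\tilde{\underline x}^TP_0\mathbf e_2,\qquad
\dot{\hat l}_0=-\Gamma_0\psi'\,\tilde{\underline x}\,\tilde{\underline x}^TP_0\mathbf e_2,
\end{aligned}\tag{25}$$

with $\Gamma_0>0$ and $\psi'=\psi'(\|\tilde{\underline x}\|_{P_0})$. Here $P_0$ is a strict Lyapunov matrix for a matrix whose first column is a negative multiple of $\mathbf e_2$, so $(P_0)_{12}>0$. This leader can reverse under a forward command, which changes the order of the margin.

**Theorem 4.** *Let the leader be adaptive, with its engine in $\Pi$, and let Assumptions 1 and 2 hold.*

1. *$r_j^*\le Cj^{-1/4}$ for all $j$.*
2. *Along every trajectory with $v_0\ge0$, $\bar d_j\ge-Cj^{-5/4}$.*
3. *If $\Pi$ contains an engine with $\Lambda>1$, then $r_j^*\ge C^{-1}(j\ln j)^{-1/2}$ for all large $j$.*

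*Proof.* 1), 2) Write $\nu_0=\nu^++\nu^\circ$, with $\nu^+=\bar v$ in item 1 and $\nu^+=v_0$ in item 2. In both cases $0\le\nu^+\le C$. Theorem 1 covers the adaptive leader, so (17) and (21) apply. They show that $\nu^+$ and the remainder in (17) contribute at least $-Ce^{-\gamma j}$ to $\bar d_j$.

By (8), the signal $g_i*\nu^\circ$ equals, in the two cases,

$$g_i*\frac{k_ds+k_p}{D}\tilde v_0\qquad\text{and}\qquad-\ddot g_i*\frac{\bar\tau s+1}{D}\tilde v_0.$$

Both filters are stable with relative degree two. The Cauchy–Schwarz inequality, (6) and Lemma 1 give $\|\mathcal X(g_i*\nu^\circ)\|_\infty\le Ci^{-\varrho}$, with $\varrho=1/4$ and $\varrho=5/4$ respectively.

The signals $\int\Xi_i\nu^\circ d\sigma$ solve (11) with this input, so their sup norms obey $B_i\le Ci^{-\varrho}+B_{i-1}/2$. Hence $B_i\le Ci^{-\varrho}$ and $|\int\mathcal K_j\nu^\circ d\sigma|\le Cj^{-\varrho}$. Small indices are covered by (6), (10) and (12).

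3) Take $\Lambda_0>1$ and nominal followers, so that $\bar d_j=h\nu_j$ for $j\ge2$. Let $\bar v(t)=\epsilon\varphi(\epsilon t)$, where $\varphi=\varsigma\varphi_1$ and $\varphi_1\ge0$ is a nonzero smooth bump supported in $[0,1]$.

Rescale (25) by $v_0=\epsilon y$, $a_0=\epsilon^2z$, $\hat k_0=\epsilon k$ and $\hat l_0=\epsilon l$, and use the slow time $\epsilon t$. With $\kappa_0=(\Gamma_0)_{11}(P_0)_{12}/c>0$, we obtain $y'=z$ and

$$\begin{aligned}
(y+\epsilon\tau_0z)'&=\Lambda_0\big(\varphi'+k_1y+l_1(y-\varphi)\big)+O(\epsilon),\\
k_1'&=-\kappa_0\,y(y-\varphi)+O(\epsilon),\\
l_1'&=-\kappa_0\,(y-\varphi)^2+O(\epsilon),
\end{aligned}\tag{26}$$

uniformly on bounded sets. The other components of $k,l$ obey the same equations with other coefficients. The first equation is a stable filter for $z$, so $z$ stays bounded while $y,k,l$ do. For small $\varsigma$, the system with $\epsilon=0$ has a solution on $[0,3]$. Gronwall's inequality for $(y+\epsilon\tau_0z,k,l)$ shows that the true solution is within $O(\epsilon)$ of it.

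For the system with $\epsilon=0$, successive substitution gives $y=\Lambda_0\varphi+O(\varsigma^3)$ and

$$y(1)=-\kappa_0\Lambda_0(\Lambda_0-1)\big[\Lambda_0^2+(\Lambda_0-1)^2\big]\int_0^1\varphi(t)\int_0^t\varphi(\sigma)^2\,d\sigma\,dt+O(\varsigma^5).$$

Fix $\varsigma$ so small that $y(1)<0$. On $[1,3]$ we have $y'=\Lambda_0(k_1+l_1)y$, so $y$ remains negative.

On $[0,3/\epsilon]$ we have $\dot{\tilde v}_0=O(\epsilon^2)$, hence $\dot p_0=O(\epsilon^2)$. For small $\epsilon$ it follows that $\nu_0\le-\epsilon/C$ on $[1/\epsilon,3/\epsilon]$, while $|\nu_0|\le C$ at all times by (6).

Choose $1/\epsilon=2h\sqrt{j\ln j}$. By Chernoff's bound for the Erlang law, $g_j$ has mass at most $1/j$ outside $[jh-1/\epsilon,\,jh+1/\epsilon]$ for large $j$. Therefore $\nu_j(jh+2/\epsilon)\le-\epsilon/(2C)+C/j$, which proves the claim. ∎

## VIII. Conclusion

This work has bounded from both sides the standstill distance needed by set-theoretic MRAC platooning. Behind a calibrated leader and under Assumptions 1 and 2, that distance decays exponentially with the position in the platoon. Under a sign condition, the exact rate is determined by a root of a cubic built from the baseline design and the engines, and no update law in the class of Corollary 1 improves it. An engine with $\tau>k_d/k_p$ removes the decay, and an adaptive leader with $\Lambda_0>1$ makes it polynomial.

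The constants have not been optimized, and the model, like that of [1], has no saturation, delay or noise. We have not determined the exact rate when $\alpha<\beta$, the exact power for the adaptive leader, or the effect of commands of unbounded variation on engines far from the nominal one.
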